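\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathcal{F}}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{A Short Proof of Asymptotic Learning in\\Opinion Dynamics under Social Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the opinion dynamics model of Jadbabaie, Makur, Mossel, and Salhab, agents hold fixed inherent opinions, but may declare the opposite ones under social pressure. The main theorem of those authors states that, on a complete graph, an affine function of the average declared opinion learns the proportion of each inherent opinion unless there is a large majority, whose size it then bounds from below. We give a short and elementary proof of this theorem for all values of the parameters. By L\'{e}vy's strong law, the average declared opinion agrees with the average of its conditional means up to a factor tending to one. The latter average eventually increases at every step that starts below a fixed level under the claimed limit. This gives a lower bound, and exchanging the two opinions gives the matching upper bound. No differential equation, Lyapunov function, or theorem on unstable equilibria is needed.
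\end{abstract}

\section{Introduction}

Classical models of opinion dynamics, such as DeGroot's \cite{DeGroot}, take the statements of individuals at face value. Yet people often say what they expect their peers to approve of, and each such statement adds to the pressure on the next speaker. To study this feedback, Jadbabaie, Makur, Mossel, and Salhab \cite{JMMS} proposed an interacting P\'{o}lya urn model in which every agent has a hidden \emph{inherent} opinion and a stream of public \emph{declared} opinions. Their main result \cite[Theorem 4]{JMMS} determines what the long-run average of the declarations reveals about the inherent opinions on a complete graph.

The difficulty in that result lies at the two unanimous states. Both are always equilibria of the mean dynamics, and the drift and the noise both vanish there. The existing analyses therefore prove convergence to the set of equilibria first, and rule out the wrong equilibria by a second argument. This suggests a question: \emph{Can one elementary argument do both jobs?}

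In this paper, we show that it can. The idea is to control the noise by a \emph{relative} error. Such an error remains negligible however rare an opinion becomes, so the unanimous states require no separate treatment.

\subsection{Contributions}

Our contributions are as follows:
\begin{enumerate}
\item We prove \cite[Theorem 4]{JMMS} for every population size, every honesty parameter $\gamma>1$, and every assignment of inherent opinions. One argument covers small majorities, large majorities, and the threshold between them. The only results that we quote are Kronecker's lemma and the convergence of $L^2$-bounded martingales.
\item We deduce the accompanying results of \cite{JMMS} on limiting truth probabilities and individual opinions.
\item We never use that agents act independently within a round. Hence, the results also hold when simultaneous declarations are arbitrarily correlated.
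\end{enumerate}

\subsection{Related Literature}

The model, the estimator, and the theorem are due to Jadbabaie \emph{et al.} \cite{JMMS}. They approximate a four-color urn by a three-dimensional differential equation, and identify its chain transitive sets through asymptotic pseudotrajectories \cite{Benaim}. They then construct a scalar process to which they apply Renlund's theorem on unstable boundary points (see \cite[Theorem 3]{Renlund}).

Tang, Adler, Ajorlou, and Jadbabaie \cite{TangA} extended the model to undirected networks and unequal honesty parameters. They use a Lyapunov function and a stochastic approximation theorem to show that the dynamics approach the set of equilibria, and then determine separately when the limit is unanimous. In \cite{TangB}, they show that likelihood-based estimators recover inherent opinions even under large majorities. These works treat a more general setting than ours, and we do not reprove their results for general networks.

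The same two stages are standard for nonlinear urns, going back to Hill, Lane, and Sudderth \cite{HLS}; see the survey \cite{Pemantle}. Thus, working with a scalar process from the start does not by itself remove the difficulty. One still needs a convergence theorem such as \cite[Theorem 1]{Renlund}, and a boundary theorem such as \cite[Theorem 3]{Renlund}, which is proved by showing that the process repeatedly doubles its distance from the boundary. Our proof uses neither.

The ingredients that we use instead are classical. Lemma \ref{lem:levy} is L\'{e}vy's conditional form of the Borel--Cantelli lemma \cite{Levy,Freedman}, and we include a version of its textbook proof \cite[Chapter 12]{Williams}. Comparing counts with sums of conditional probabilities is a familiar device for reinforced processes; see, e.g., \cite{Tarres}. Our last step is a noiseless version of the observation that a process with small steps cannot cross an interval against its drift \cite[Lemma 2.6]{Pemantle}. What we add is that, after L\'{e}vy's lemma is applied, this observation works all the way up to the unanimous states and yields the entire theorem.

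\subsection{Notational Preliminaries}

We write $\P$ and $\E$ for probability and expectation, and abbreviate ``almost surely'' to a.s. Time is indexed by the integers $n\geq 0$. Unless stated otherwise, limits and $o(1)$ terms refer to $n\to\infty$.

\subsection{Outline}

Section \ref{sec:model} recalls the model and the estimator. Section \ref{sec:analysis} states two lemmas, the main theorem, and a corollary, and Section \ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Formal Model and Goal}
\label{sec:model}

Fix $N\geq1$ agents $V=\{1,\dots,N\}$, inherent opinions $\phi_v\in\{0,1\}$, and an honesty parameter $\gamma>1$. At each time $n\geq0$, agent $v$ declares an opinion $\psi_{v,n}\in\{0,1\}$. The network is complete with self-loops, so everyone sees every declaration. Let $\F_n$ be the $\sigma$-algebra generated by the declarations made before time $n$. The \emph{truth probability} of $v$ is
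\begin{equation}
\label{eq:model}
p_{v,n}\triangleq\P(\psi_{v,n}=\phi_v\mid\F_n)=\frac{1+\gamma A_{v,n}}{2+\gamma A_{v,n}+B_{v,n}},
\end{equation}
where $A_{v,n}$ and $B_{v,n}$ count how many of the $Nn$ earlier declarations agree and disagree with $\phi_v$, respectively. This is the model of \cite{JMMS}, whose urn parameters are $a_{v,n}=1+\gamma A_{v,n}$ and $b_{v,n}=1+B_{v,n}$. There, the declarations at time $n$ are also independent given $\F_n$. We assume only \eqref{eq:model}.

Define
\[
\Phi\triangleq\frac1N\sum_{v\in V}\phi_v,\quad
\Psi_n\triangleq\frac1N\sum_{v\in V}\psi_{v,n},\quad
\hat\Psi_n\triangleq\frac1n\sum_{k=0}^{n-1}\Psi_k .
\]
The estimator of $\Phi$ proposed in \cite{JMMS} is
\[
g_n\triangleq g(\hat\Psi_n),\qquad\text{where}\quad g(x)\triangleq\frac{\gamma x+1-x}{\gamma+1}.
\]
The function $g$ is an increasing bijection from $[0,1]$ onto $I\triangleq\big[\frac1{\gamma+1},\frac{\gamma}{\gamma+1}\big]$, and it satisfies
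\begin{equation}
\label{eq:symmetry}
1-g(x)=g(1-x)=\frac{x+\gamma(1-x)}{\gamma+1}.
\end{equation}
Our goal is to find the almost sure limit of $g_n$.

\section{Analysis of the Complete Graph}
\label{sec:analysis}

We begin with the only probabilistic estimate in the paper.

\begin{Lemma}[L\'{e}vy's Strong Law]
\label{lem:levy}
For $n\geq0$, let $\xi_n\in[0,1]$ be $\F_{n+1}$-measurable, and let $\mu_n=\E[\xi_n\mid\F_n]$. If $\sum_n\mu_n=\infty$ a.s., then
\[
\frac{\xi_0+\dots+\xi_n}{\mu_0+\dots+\mu_n}\to1\quad\text{a.s.}
\]
\end{Lemma}

Lemma \ref{lem:levy} is proved in Appendix \ref{app:levy}. We will apply it to $\Psi_n$, so we need the conditional means $m_n\triangleq\E[\Psi_n\mid\F_n]$. We have $m_0=\frac12$. For $n\geq1$, writing $x=\hat\Psi_n$, we read off from \eqref{eq:model} that
\begin{equation}
\label{eq:q}
\E[\psi_{v,n}\mid\F_n]=
\begin{cases}
\dfrac{1+\gamma Nnx}{2+Nn(\gamma x+1-x)}, & \phi_v=1,\\[3mm]
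\dfrac{1+Nnx}{2+Nn(x+\gamma(1-x))}, & \phi_v=0,
\end{cases}
\end{equation}
and $m_n$ is the average of \eqref{eq:q} over $v\in V$. Without the initial weights $1$ and $2$, this average would equal $x\,h(x)$, where
\[
h(x)\triangleq\frac{\gamma\Phi}{\gamma x+1-x}+\frac{1-\Phi}{x+\gamma(1-x)}
\]
is continuous on $[0,1]$. The next lemma shows that the initial weights do no harm, and says when opinion $1$ gains ground.

\begin{Lemma}[Growth Rate]
\label{lem:growth}
The means $m_n$ and the function $h$ have these properties:
\begin{enumerate}
\item For all $n\geq1$,
\[
m_n\geq\frac1{2+\gamma Nn}\quad\text{and}\quad m_n\geq\frac{n}{n+2}\,\hat\Psi_n\,h(\hat\Psi_n).
\]
\item If $0\leq x<1$ and $g(x)<\Phi$, then $h(x)>1$.
\end{enumerate}
\end{Lemma}

Lemma \ref{lem:growth} is verified in Appendix \ref{app:growth}. Note that part 2 allows $x=0$. Although the drift $x\,h(x)-x$ vanishes there, the relative drift $h(x)-1$ is positive whenever $g(0)<\Phi$, and it dominates the vanishing relative error of Lemma \ref{lem:levy}. This leads to the main result, which is \cite[Theorem 4]{JMMS} with its limit made explicit.

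\begin{Theorem}[Asymptotic Learning]
\label{thm:main}
Let $g_\infty$ be the point of $I=\big[\frac1{\gamma+1},\frac{\gamma}{\gamma+1}\big]$ nearest to $\Phi$. Then:
\begin{enumerate}
\item $g_n$ converges a.s.\ to the deterministic limit $g_\infty$.
\item $g_\infty=\frac1{\gamma+1}$ implies $\Phi\leq\frac1{\gamma+1}$.
\item $g_\infty=\frac{\gamma}{\gamma+1}$ implies $\Phi\geq\frac{\gamma}{\gamma+1}$.
\item $\frac1{\gamma+1}<g_\infty<\frac{\gamma}{\gamma+1}$ implies $\Phi=g_\infty$.
\end{enumerate}
\end{Theorem}

Theorem \ref{thm:main} is established in Appendix \ref{app:main}. It shows that $g_n$ is strongly consistent exactly when neither inherent opinion outnumbers the other by more than $\gamma$ to $1$. It also shows that $\hat\Psi_n$ converges a.s.\ to
\[
x^*\triangleq g^{-1}(g_\infty)=\frac{(\gamma+1)g_\infty-1}{\gamma-1},
\]
which determines the behavior of every agent.

\begin{Corollary}[Individual Opinions]
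\label{cor:individual}
Define
\[
p^1_\infty\triangleq\frac{\gamma x^*}{\gamma x^*+1-x^*},\qquad
p^0_\infty\triangleq\frac{\gamma(1-x^*)}{x^*+\gamma(1-x^*)} .
\]
Almost surely, for every $v\in V$:
\begin{enumerate}
\item $p_{v,n}\to p_\infty^{\phi_v}$.
\item The average $\hat\psi_{v,n}\triangleq\frac1n\sum_{k=0}^{n-1}\psi_{v,k}$ converges to $p^1_\infty$ if $\phi_v=1$, and to $1-p^0_\infty$ if $\phi_v=0$.
\item If $0<x^*<1$, then for all large $n$, we have $\hat\psi_{v,n}>\hat\Psi_n$ if and only if $\phi_v=1$.
\end{enumerate}
\end{Corollary}

Corollary \ref{cor:individual} is derived in Appendix \ref{app:individual}. The pair $(p^0_\infty,p^1_\infty)$ equals $(1,0)$ if $\Phi\leq\frac1{\gamma+1}$, equals $(0,1)$ if $\Phi\geq\frac{\gamma}{\gamma+1}$, and equals
\[
\left(\frac{\gamma(\gamma(1-\Phi)-\Phi)}{(1-\Phi)(\gamma^2-1)},\ \frac{\gamma(\gamma\Phi-(1-\Phi))}{\Phi(\gamma^2-1)}\right)
\]
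if $\Phi\in I$. So, we also recover Theorems 2 and 3, Lemma 3, and Corollary 1 of \cite{JMMS}. The idea of comparing an agent's average with that of its neighbors, as in part 3, appears in \cite{TangB}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We derived the learning theorem of \cite{JMMS} from L\'{e}vy's strong law and a monotonicity argument along each sample path. The proof relies on the complete graph, where a single average drives all agents, and it gives no rate of convergence. Two directions therefore seem natural. Firstly, Lemma \ref{lem:levy} can be applied to each agent of any network, which may simplify the analysis of unanimous states in \cite{TangA}. Secondly, replacing Lemma \ref{lem:levy} with the exponential inequalities of \cite{Freedman} may give finite-time guarantees for the estimator.

\appendices

\section{Proof of Lemma \ref{lem:levy}}
\label{app:levy}

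We use two standard facts \cite[Chapter 12]{Williams}. A martingale that is bounded in $L^2$ converges a.s. If $0<T_n\uparrow\infty$ and $\sum_n d_n/T_n$ converges, then $(d_0+\dots+d_n)/T_n\to0$ (Kronecker's lemma).

Let $T_n=1+\mu_0+\dots+\mu_n$ and $T_{-1}=1$. Since $T_n$ is $\F_n$-measurable, the variables $(\xi_n-\mu_n)/T_n$ are martingale differences. Since $\xi_n^2\leq\xi_n$, their conditional variances are at most
\[
\frac{\mu_n}{T_n^2}\leq\frac1{T_{n-1}}-\frac1{T_n},
\]
and these bounds sum to at most $1$. Hence, $\sum_n(\xi_n-\mu_n)/T_n$ converges a.s. Kronecker's lemma gives $\sum_{k=0}^n(\xi_k-\mu_k)=o(T_n)$ a.s., which is the claim because $T_n\to\infty$.

\section{Proof of Lemma \ref{lem:growth}}
\label{app:growth}

\underline{Part 1:} Each denominator in \eqref{eq:q} has the form $2+NnD$ with $1\leq D\leq\gamma$, and each numerator is at least $1$. This gives the first bound. For the second, drop the $1$ from each numerator, use $2+NnD\leq N(n+2)D$, and average over $v$.

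\underline{Part 2:} Subtract $\Phi$ from the first term of $h$ and $1-\Phi$ from the second. By \eqref{eq:symmetry}, this gives
\[
h(x)-1=\frac{(\gamma-1)(1-x)}{\gamma+1}\left(\frac{\Phi}{g(x)}-\frac{1-\Phi}{1-g(x)}\right).
\]
If $g(x)<\Phi$, the first fraction in parentheses exceeds $1$ and the second is less than $1$.

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\underline{Part 1:} Let $y_n=\frac1n\sum_{k=0}^{n-1}m_k\in(0,1]$, so that
\begin{equation}
\label{eq:recursion}
y_{n+1}=y_n+\frac{m_n-y_n}{n+1}.
\end{equation}
The first bound in Lemma \ref{lem:growth} gives $\sum_n m_n=\infty$, so $\hat\Psi_n/y_n\to1$ a.s.\ by Lemma \ref{lem:levy}. Fix a sample path on which this holds. Then $\hat\Psi_n-y_n\to0$ as well. Since $h$ is bounded and uniformly continuous, the second bound in Lemma \ref{lem:growth} gives
\begin{equation}
\label{eq:ratio}
\frac{m_n}{y_n}\geq\frac{n}{n+2}\cdot\frac{\hat\Psi_n}{y_n}\cdot h(\hat\Psi_n)=h(y_n)+o(1).
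\end{equation}

Let $\ell=\liminf\hat\Psi_n=\liminf y_n$. We claim that
\begin{equation}
\label{eq:lower}
\liminf g_n=g(\ell)\geq\min\left\{\Phi,\frac{\gamma}{\gamma+1}\right\}.
\end{equation}
If not, then $g(\ell)<\Phi$ and $\ell<1$, so there is $c\in(\ell,1)$ with $g(c)<\Phi$. By part 2 of Lemma \ref{lem:growth} and compactness, $h\geq1+2\epsilon$ on $[0,c]$ for some $\epsilon>0$. By \eqref{eq:recursion} and \eqref{eq:ratio}, there is $n_0$ such that for all $n\geq n_0$,
\begin{equation}
\label{eq:push}
y_n\leq c\quad\Longrightarrow\quad y_{n+1}\geq\left(1+\frac{\epsilon}{n+1}\right)y_n .
\end{equation}
As $y_n>0$ and $\prod_n\big(1+\frac{\epsilon}{n+1}\big)=\infty$, there are arbitrarily large $k\geq n_0$ with $y_k>c$. For any such $k$, induction gives $y_n\geq c-\frac1k$ for all $n\geq k$. Indeed, a step from above $c$ loses at most $\frac1k$ by \eqref{eq:recursion}, and every other step is upward by \eqref{eq:push}. Letting $k\to\infty$ gives $\ell\geq c$, a contradiction. Thus, \eqref{eq:lower} holds a.s.

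Now exchange the names of the two opinions. This preserves \eqref{eq:model}, and by \eqref{eq:symmetry}, it replaces $\Phi$ with $1-\Phi$ and $g_n$ with $1-g_n$. So, \eqref{eq:lower} also yields
\begin{equation}
\label{eq:upper}
\limsup g_n\leq\max\left\{\Phi,\frac1{\gamma+1}\right\}\quad\text{a.s.}
\end{equation}
Since $g_n\in I$ for all $n$, \eqref{eq:lower} and \eqref{eq:upper} show that $g_n$ converges a.s.\ to the point of $I$ nearest to $\Phi$.

\underline{Parts 2, 3, and 4:} These are immediate from the definition of $g_\infty$.

\section{Proof of Corollary \ref{cor:individual}}
\label{app:individual}

\underline{Part 1:} Since $\hat\Psi_n\to x^*$ a.s., the conditional mean in \eqref{eq:q} converges to $p^1_\infty$ if $\phi_v=1$, and to $1-p^0_\infty$ if $\phi_v=0$. This mean equals $p_{v,n}$ in the first case and $1-p_{v,n}$ in the second.

\underline{Part 2:} The means in \eqref{eq:q} are at least $1/(2+\gamma Nn)$, so Lemma \ref{lem:levy} applies to $\xi_n=\psi_{v,n}$. Hence, $\hat\psi_{v,n}$ has the same limit as the running average of these means, which is the limit found in part 1.

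\underline{Part 3:} If $0<x^*<1$, both $\gamma x^*+1-x^*$ and $x^*+\gamma(1-x^*)$ lie strictly between $1$ and $\gamma$. Therefore, $1-p^0_\infty<x^*<p^1_\infty$, and the claim follows from part 2.

\end{document}
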